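# Using Multiple Outcomes to Distinguish Spatial Correlation from Non-Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard errors can be adjusted for cross-sectional dependence by measuring how units co-move across $d$ auxiliary outcomes. We ask what this approach can achieve when each unit's outcomes are only close to Gaussian. We study the variance of a mean of $n$ units, each dependent on at most a fixed number $s$ of others, with $2\le d\le n^{1/16}$. For jointly Gaussian data, $d\to\infty$ suffices for uniformly consistent estimation. If an arbitrarily small, fixed departure from Gaussianity is allowed, then $d/\log n\to\infty$ is necessary and sufficient. When this holds and $d=n^{o(1)}$, the minimax error for the design effect is
$$(2+o(1))\,s\sqrt{\frac{\log n}{d\log(d/\log n)}}.$$
In this regime, the thresholding estimator analyzed by DellaVigna, Imbens, Kim, and Ritzwoller (2025) can overstate the variance of independent data by a power of $n$. A threshold with a polynomial correction attains the minimax error.

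## 1. Introduction

Two counties may resemble each other on many outcomes for either of two reasons. They may be exposed to the same shocks, in which case the resemblance belongs in a standard error. Or they may be independent draws from a population in which some configurations of outcomes are more common than others, in which case it does not.

DellaVigna, Imbens, Kim, and Ritzwoller (2025), henceforth DIKR, propose to read such resemblance as evidence of dependence. Their Thresholding Multiple Outcomes (TMO) estimator lets two units correlate whenever their residuals are strongly correlated across auxiliary outcomes. Their theory concerns the variance of a sample mean and assumes jointly Gaussian data. This assumption is introduced as a simplification. It also removes the second explanation, because a Gaussian population has no structure beyond its mean and covariance.

In this paper, we ask how much of the information in auxiliary outcomes rests on Gaussianity holding exactly. A simple count suggests that the answer could be most of it. Of the $n^2$ pairs of units, only order $n$ are dependent. An error of order $1/n$ in the assumed behavior of independent pairs is therefore as large as the whole signal.

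In Section 2, we give an example with independent units, exactly Gaussian and pairwise independent outcomes, and a joint density arbitrarily close to the Gaussian density. If $d/\log n\to\infty$ and $d=n^{o(1)}$, the version of TMO analyzed by DIKR overstates the variance by a power of $n$. Their rule for choosing the threshold selects the most inflated estimate on its grid.

In Section 3, we propose an estimator that subtracts a small correction from a soft threshold. The correction makes the estimator insensitive to low-degree features of the distribution of outcomes. Its guarantee requires each unit's outcomes to have a density, relative to some unknown Gaussian distribution, with a bounded fourth moment.

In Section 4, we show that this estimator cannot be improved to first order. The main step is to construct dependent samples that no test can tell from independent draws from a nearly Gaussian density. For a fixed bound $s$ on the number of dependent neighbors, and $2\le d\le n^{1/16}$, we obtain the minimax rate. Uniformly consistent estimation is possible if and only if $d/\log n\to\infty$, although $d\to\infty$ is enough under joint Gaussianity. If, in addition, $d=n^{o(1)}$, we obtain the exact constant. The same consistency threshold holds for sub-Gaussian outcomes. Section 5 concludes, and the proofs are in Appendices A and B.

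### Related Literature

The closest work is DIKR. In their Gaussian model, with $s\to\infty$, they prove a lower bound of order $\min\{1,s/\sqrt d\}/\log^2 s$. They show that the bias of TMO matches it up to logarithmic factors when bias dominates variance. We keep $s$ fixed, enlarge the model, and determine the dependence on $n$ and the constant. Bai, Choi, and Liao (2024) and Cai (2021) use thresholding in panels long enough that errors in classifying pairs are negligible.

Kojevnikov and Song (2023) give impossibility results for variance estimation with large clusters. Park and Kwon (2026) obtain minimax rates for weighted covariances on a known dependency graph, with one observation per unit and unknown means. Their lower bound uses Wick-type sums to trade covariances against random means. Ours trades dependence on an unknown graph against a random marginal density. Comminges et al. (2021) find a logarithmic price for an unknown noise distribution in the sparse sequence model.

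That clustering and heterogeneity can be observationally equivalent is a classical theme in the theory of point processes (Bartlett, 1964). Our lower bound is modeled on the Gauss–Poisson processes of Newman (1970) and Milne and Westcott (1972). Hutter (2022) tests the independence of shuffled data on an unstructured sample space, using repeated observations. Jiao, Wu, and Xu (2025) find thresholds for detecting hidden pairs when the distributions are known. Neither quantifies the effect of a small unknown perturbation of the marginal distribution.

Finally, we borrow three technical devices. Our least favorable pair densities are squares of polynomials of the kind used by Kabatiansky and Levenshtein (1978) to bound spherical codes. The bound on our correction is a restricted-range inequality in the spirit of Mhaskar and Saff (1985). Adding noise to a pilot estimate to make it nearly independent of the data is familiar from adaptive data analysis (Dwork et al., 2015).

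## 2. Thresholding Mistakes Non-Normality for Dependence

For each unit $i=1,\dots,n$, we observe $Y_i=(Y_i^{(0)},\dots,Y_i^{(d)})$. Write $D=d+1$. The quantity of interest is $V_n=\operatorname{Var}(\bar Y^{(0)})$.

We first recall the simplified TMO estimator, for which DIKR develop their theory. Demean each outcome, giving $\hat\varepsilon^{(j)}$. Let $\hat\varepsilon^{(j;0)}$ be the residual from regressing $\hat\varepsilon^{(j)}$ on $\hat\varepsilon^{(0)}$. Then
$$\hat V(\delta)=\frac1{n^2}\sum_{i,i'}\hat\varepsilon_i^{(0)}\hat\varepsilon_{i'}^{(0)}\,\mathbb I\{|\hat\lambda_{i,i'}|\ge\delta\},\qquad \hat\lambda_{i,i'}=\frac1d\sum_{j=1}^d\hat\varepsilon_i^{(j;0)}\hat\varepsilon_{i'}^{(j;0)}.$$
For standardized, uncorrelated outcomes and $V_n=1/n$, their thresholds take the form
$$\hat\delta(\eta)=(1+o_p(1))\sqrt{2\eta\log(n)/d}.\tag{2.1}$$
They choose $\eta$ from a grid $0<\eta_1<\dots<\eta_g\le1$, with $g\ge2$, to maximize $\hat V-\hat\xi$, where
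$$\hat\xi^2=\frac1d\sum_{j=1}^d\frac{(\hat V^{(j)}-\hat V)^2}{1-\hat\omega_{0,j}^2}.$$
Here $\hat V^{(j)}$ treats outcome $j$ as the outcome of interest, and $\hat\omega_{0,j}$ is the sample correlation of outcomes $0$ and $j$.

Suppose that $D=3T$, and fix $\alpha\in(0,1)$. Let the rows $Y_i$ be independent, with density
$$1+\frac{\alpha}{T}\sum_{k=0}^{T-1}\operatorname{sgn}(y_{3k}\,y_{3k+1}\,y_{3k+2})\tag{2.2}$$
relative to $\mathsf N(0,I_D)$. This density lies between $1-\alpha$ and $1+\alpha$. Any two outcomes are independent standard Gaussian variables, and $V_n=1/n$.

**Proposition 2.1 (Spurious Adjustment).** *Under (2.2), suppose that $d/\log n\to\infty$, that $d=n^{o(1)}$, and that the thresholds satisfy (2.1).*

*(i) For each fixed $\eta\in(0,1)$, we have $\hat V(\hat\delta(\eta))/V_n=n^{1-\eta+o_p(1)}$.*

*(ii) On any fixed grid, the selected value is $\eta_1$ with probability tending to one.*

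In the example, the outcome of interest is correlated with a product of two auxiliary outcomes. Linear orthogonalization does not remove this relationship. Selected pairs therefore tend to have residuals of the same sign, and the small excess accumulates over $n^{2-\eta+o(1)}$ independent pairs. The penalty $\hat\xi$ misses the problem because every outcome is affected equally.

**Remark 2.1.** Proposition 2.1 does not contradict the theorems of DIKR, which assume joint Gaussianity. It is an asymptotic statement about their simplified estimator. We make no claim about the size of this effect in their applications. ∎

## 3. Correcting the Threshold

### 3.1. Problem

We keep the two main restrictions of DIKR. The graph and all parameters below are unknown.

**Assumption 3.1 (Proportionality).** The rows have a common mean $\tau$, and $\operatorname{Cov}(Y_i,Y_{i'})=\lambda_{i,i'}\Gamma$, where $\Gamma$ is positive definite and $\lambda_{i,i}=1$.

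**Assumption 3.2 (Sparsity).** There is a graph on the units, with degrees at most $s$, such that any two disjoint sets of rows with no edge between them are independent.

For Gaussian data, Assumption 3.2 just bounds the number of nonzero correlations of each unit. We replace Gaussianity with the following condition on individual rows.

**Assumption 3.3 (Approximate Gaussianity).** Each $Y_i$ has a density relative to $\mathsf N(\tau,\Gamma)$ whose fourth moment under $\mathsf N(\tau,\Gamma)$ is at most $B$.

The value $B=1$ corresponds to Gaussian rows. Throughout, $s\ge1$ and $B>1$ are fixed, and constants $c,C$ may depend on them. Let $\mathcal P_{n,d}$ be the class of distributions satisfying Assumptions 3.1–3.3. Let $\mathcal G_{n,d}$ be its jointly Gaussian subclass, which contains the class studied by DIKR.

We estimate the *design effect*
$$\beta=\frac{nV_n}{\Gamma_{0,0}}=\frac1n\sum_{i,i'}\lambda_{i,i'}\in[0,1+s].$$
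This is the factor by which the variance under independence must be multiplied. The scale $\Gamma_{0,0}$ is estimable with relative error of order $n^{-1/2}$, which is negligible in all that follows.

### 3.2. The Estimator

Suppose the rows have been whitened, and consider a function $h$ of the correlation between two independent rows. Its expectation is a quadratic form in their density. The eigenspaces of this form are the spherical harmonics, and those of degree $j$ have dimension at least $\binom Dj$. Large multiplicity forces the high-degree eigenvalues to be small. It therefore suffices to remove the low-degree eigenvalues, and this can be done without knowing the density.

For an integer $2\le\ell\le d-2$, define
$$q=\lceil\ell^{2/3}\rceil+2,\qquad \theta_\ell=\sqrt{\frac{2(\ell+2q)}{d-2}},\qquad S_\theta(t)=\operatorname{sgn}(t)\,(|t|-\theta)_+.$$
Let $r_\ell$ be the orthogonal projection of $S_{\theta_\ell}$, in $L^2([-1,1],dt)$, onto
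$$\{p(t)(1-t^2)^{(d-2)/2}:\ p\text{ a polynomial of degree at most }\ell\}.$$
The *corrected threshold* is $h_\ell=S_{\theta_\ell}-r_\ell$.

**Algorithm 1.**

1. Compute the sample mean $\hat\tau$ and covariance $\hat\Gamma$ of the rows. Simulate $M=\lceil n^{3/4}\rceil$ draws from $\mathsf N(\hat\tau,\hat\Gamma)$, and let $\tilde\tau$ and $\tilde\Gamma$ be their sample mean and covariance. Return $1$ if $\tilde\Gamma$ is singular.
2. Set $z_i=\tilde\Gamma^{-1/2}(Y_i-\tilde\tau)$ and
$$H_{i,i'}=\frac{\|z_i\|\,\|z_{i'}\|}{D}\;h_\ell\!\left(\frac{\langle z_i,z_{i'}\rangle}{\|z_i\|\,\|z_{i'}\|}\right).$$
3. Return $\hat\beta_\ell=1+n^{-1}\sum_{i\ne i'}H_{i,i'}$, truncated to $[0,1+s]$.

**Theorem 3.1 (Risk Bound).** *Suppose that $2\le\ell\le d-2$ and $d\le n^{1/16}$. If $\binom D\ell\ge n^2$, then*
$$\sup_{P\in\mathcal P_{n,d}}\sqrt{\mathbb E_P(\hat\beta_\ell-\beta)^2}\le s\,\theta_\ell+\frac C{\sqrt d}.$$
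*Over $\mathcal G_{n,d}$, the bound holds without the condition $\binom D\ell\ge n^2$.*

**Remark 3.1.** The simulation in Step 1 makes the whitening nearly independent of the data. Averaging $\hat\beta_\ell$ over the simulated draws gives a non-randomized estimator that, by Jensen's inequality, obeys the same bound. ∎

## 4. Equivalence, Risk, and Consistency

Our results are stated in terms of
$$\kappa=\frac{\log n}{\log(e+d/\log n)}.$$
When $d$ is large relative to $\log n$, this is roughly the degree at which the number of polynomials in $d$ variables reaches $n$.

### 4.1. Observational Equivalence

**Theorem 4.1 (Observational Equivalence).** *Let $n\to\infty$ with $2\le d\le n^{1/16}$. There exist*

*(a) a distribution under which every row is exactly $\mathsf N(0,I_D)$, and the rows split into independent blocks consisting of singletons and $\lfloor n/4\rfloor$ pairs, each pair having cross-covariance $\lambda I_D$ with $\lambda\ge c\min\{1,\sqrt{\kappa/d}\}$; and*

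*(b) a random density $f$ relative to $\mathsf N(0,I_D)$, with $|f-1|\le n^{-1/8}$ everywhere,*

*such that the total variation distance between a randomly reordered sample from (a) and $n$ conditionally independent draws from $f$ tends to zero.*

If $d=O(\log n)$, the correlation $\lambda$ is bounded away from zero. A vanishing perturbation of the Gaussian density then imitates a non-vanishing design effect. The pairs in (a) have Gaussian marginals but are not jointly Gaussian.

### 4.2. Minimax Risk

For a class $\mathcal P$, let $\mathfrak R(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\beta-\beta)^2\}^{1/2}$.

**Theorem 4.2 (Minimax Risk).** *Fix $s\ge1$ and $B>1$, and let $n\to\infty$ with $2\le d\le n^{1/16}$.*

*(i) We have $\mathfrak R(\mathcal P_{n,d})\asymp\min\{1,\sqrt{\kappa/d}\}$. In particular, the risk tends to zero if and only if $d/\log n\to\infty$.*

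*(ii) If $d/\log n\to\infty$ and $d=n^{o(1)}$, then*
$$\mathfrak R(\mathcal P_{n,d})=(2+o(1))\,s\sqrt{\frac{\log n}{d\log(d/\log n)}},$$
*and Algorithm 1 attains this risk with $\ell=\lceil2\kappa\rceil$.*

*(iii) By contrast, $\mathfrak R(\mathcal G_{n,d})\le C/\sqrt d$.*

**Remark 4.1.** The constant in Part (ii) does not depend on $B$, so the full price is paid for the smallest fixed departure from Gaussianity. The reason that the two bounds meet is roughly as follows. A small perturbation can imitate a pair density that is the square of a polynomial kernel of degree $\kappa$, and such a density can have correlation $2\sqrt{\kappa/d}$. The estimator must remove degrees up to $2\kappa$, which requires a threshold of $\sqrt{2(2\kappa)/d}$. This threshold is of smaller order than every threshold in (2.1). ∎

The consistency threshold persists under a tail condition that allows the outcomes to be far from Gaussian.

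**Corollary 4.1 (Sub-Gaussian Outcomes).** *Fix $A\ge3$, and replace Assumption 3.3 by the requirement that*
$$P\{|v^\top\Gamma^{-1/2}(Y_i-\tau)|>y\}\le Ae^{-y^2/A}$$
*for all $i$, all unit vectors $v$, and all $y>0$. For fixed $s$, large $n$, and $2\le d\le n^{1/16}$, the minimax risk lies between $c\min\{1,\sqrt{\kappa/d}\}$ and $C\sqrt{\log(n)/d}$, where $C$ may depend on $A$. Hence it tends to zero if and only if $d/\log n\to\infty$.*

## 5. Conclusion

Auxiliary outcomes reveal dependence only through an excess of similar pairs, and an excess must be measured against a benchmark. When the benchmark is exactly Gaussian, a larger cross-section does not call for more outcomes. When it is only approximately Gaussian, the number of outcomes must outgrow $\log n$. With that many outcomes, a small polynomial correction makes it safe to use a low threshold.

The results have limits. They concern a sample mean, a fixed number of neighbors, and $d\le n^{1/16}$. Assumption 3.3 restricts the joint density of all outcomes, and we have not determined the exact rate in the sub-Gaussian class. Algorithm 1 pools the outcomes, so it relies on proportionality more heavily than TMO does. We have not studied its performance in finite samples.

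## Appendix A. Proofs of the Main Results

### A.1. Preliminaries

Let $\Phi=\mathsf N(0,I_D)$, where $D\ge3$. Equip the unit sphere $\mathbb S\subset\mathbb R^D$ with its uniform probability measure. The inner product of two independent uniform points has a law $\sigma$ with density proportional to $(1-t^2)^{(D-3)/2}$. Let $p_0,p_1,\dots$ be its orthonormal polynomials. We identify a function $g$ on $[-1,1]$ with the kernel $g(\langle v,v'\rangle)$ on $\mathbb S^2$.

We use four standard facts. For the first two, see Dai and Xu (2013).

**(F1)** The orthonormal polynomials for the weight $(1-t^2)^w$, with $w\ge0$, satisfy $tP_j=a_{j+1}P_{j+1}+a_jP_{j-1}$, where
$$a_j^2=\frac{j(j+2w)}{(2j+2w+1)(2j+2w-1)}.$$

**(F2)** Let $N_j$ be the dimension of the spherical harmonics of degree $j$. The kernel $\sum_jg_jp_j$ acts on them as multiplication by $g_j/\sqrt{N_j}$. It is thus positive semi-definite exactly when all $g_j\ge0$. Moreover, $|p_j|\le p_j(1)=\sqrt{N_j}$. The sequence $N_j$ is nondecreasing, $N_j\ge\binom Dj$, and $\sum_{j\le k}N_j\le\binom{D+k}k$.

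**(F3)** We have $\sigma\{|t|>y\}\le2e^{-Dy^2/2}$. By hypercontractivity (Beckner, 1992), $\|p_j\|_{L^4(\sigma)}\le3^{j/2}$.

**(F4)** Let $g$ be the density of $\mathsf N(\nu,\Sigma)$ relative to $\Phi$. In coordinates where $\Sigma=\operatorname{diag}(1+e_j)$,
$$\int g^a\,d\Phi=\prod_j\frac{(1+e_j)^{(1-a)/2}}{(1+(1-a)e_j)^{1/2}}\exp\left\{\frac{a(a-1)\nu_j^2}{2(1+(1-a)e_j)}\right\}$$
whenever all $1+(1-a)e_j>0$. For fixed real $a$, this tends to one as $\|\nu\|+\|\Sigma-I\|_F\to0$, uniformly in $D$.

### A.2. Proof of Proposition 2.1

Fix $\eta\in(0,1]$. Write $Y_i=(e_i,x_i)$ with $e_i=Y_i^{(0)}$, and let $\check\lambda_{i,i'}=\langle x_i,x_{i'}\rangle/d$. Choose a deterministic interval of values $(1+o(1))\sqrt{2\eta\log(n)/d}$ that contains $\hat\delta(\eta)$ with probability tending to one. Cover it by a net of mesh $n^{-1/4}$ with at most $n^{1/4}$ points. For $\delta$ in the net, define
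$$U=\frac1n\sum_{i\ne i'}e_ie_{i'}\mathbb I\{|\check\lambda_{i,i'}|\ge\delta\},\qquad W=\frac1n\sum_{i\ne i'}\mathbb I\{|\check\lambda_{i,i'}|\ge\delta\},$$
$$W'=\frac1n\sum_{i\ne i'}\mathbb I\big\{\big||\check\lambda_{i,i'}|-\delta\big|\le2n^{-1/4}\big\}.$$

*Concentration.* For independent standard Gaussian $x$ and $x'$, the law of $\langle x,x'\rangle$ given $x$ is $\mathsf N(0,\|x\|^2)$. As $d/\log n\to\infty$, we have $\|x\|^2/d=1+o(1)$ outside an event of probability $n^{-3}$. For such $x$, the events in $W$ and $W'$ have conditional probabilities at most $n^{-\eta+o(1)}$ and $n^{-\eta-1/4+o(1)}$. The density (2.2) is at most $2$, so
$$\mathbb EW\le n^{1-\eta+o(1)},\qquad \mathbb EW'\le n^{3/4-\eta+o(1)}.$$
By Hoeffding's variance formula, each of $U$, $W$, and $W'$ has variance at most
$$n\cdot n^{-2\eta+o(1)}+n^{-\eta+o(1)}=n^{1-2\eta+o(1)}.$$
By Chebyshev's inequality, each is within $n^{3/4-\eta}$ of its mean, except with probability $n^{-1/2+o(1)}$. A union bound makes this simultaneous over the net and over the $D$ choices of the outcome of interest.

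With probability tending to one, all observations are at most $\log n$ in absolute value, and all first and second sample moments are within $n^{-1/2+o(1)}$ of their expectations. The residuals then differ from the observations, and $\hat\lambda_{i,i'}$ from $\check\lambda_{i,i'}$, by at most $n^{-1/2+o(1)}$.

Let $\delta$ be the net point nearest to $\hat\delta(\eta)$. In passing from $n\hat V$ to $U$, dropping the diagonal costs $n^{o(1)}$. Changing the indicators costs $n^{o(1)}W'$, and changing the residuals costs $n^{-1/2+o(1)}W$. By the symmetry of (2.2), simultaneously for all $j$,
$$n\hat V^{(j)}(\hat\delta(\eta))=\mathbb EU+O\big(n^{3/4-\eta+o(1)}+n^{o(1)}\big),\tag{A.1}$$
where the deterministic function $\mathbb EU$ is evaluated at $\delta$.

*The mean.* Let $w_j=x_jx_j'$, where $x$ and $x'$ are now independent standard Gaussian vectors with coordinates indexed by $j$. Integrating out the outcome of interest in (2.2) gives
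$$\mathbb EU=(n-1)\frac{2\alpha^2}{\pi T^2}\,\mathbb E\Big[\operatorname{sgn}(w_1w_2)\,\mathbb I\Big\{\Big|\sum_jw_j\Big|\ge d\delta\Big\}\Big].$$
The last expectation is at most $n^{-\eta+o(1)}$. For a lower bound, let $v^2=\sum_{j\ge3}x_j^2$ and $\Psi_v(y)=P\{|y+vZ|\ge d\delta\}$, where $Z$ is standard Gaussian with density $\phi$. Averaging over the signs of $w_1$ and $w_2$, the expectation equals
$$\tfrac12\,\mathbb E\big[\Psi_v(|w_1|+|w_2|)-\Psi_v(\big||w_1|-|w_2|\big|)\big].$$
For $y\ge0$,
$$\Psi_v'(y)=\frac2v\,\phi(d\delta/v)\,e^{-y^2/(2v^2)}\sinh(d\delta y/v^2)\ge0.$$
So the integrand is nonnegative. With probability bounded away from zero, $|w_1|,|w_2|\in[1,2]$ and $v^2\in[d-2,2d]$. On this event the integrand is at least $\int_1^2\Psi_v'\ge n^{-\eta+o(1)}$.

Hence $\mathbb EU=n^{1-\eta+o(1)}$, and (A.1) gives Part (i). The sample correlations $\hat\omega_{0,j}$ vanish uniformly, so (A.1) also gives $\hat\xi=o_p(\hat V)$ at $\eta_1$. The objective is therefore $n^{-\eta_1+o_p(1)}$ at $\eta_1$, and at most $n^{-\eta_k+o_p(1)}$ at each other $\eta_k$. This proves Part (ii). ∎

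### A.3. Proof of Theorem 3.1

The following lemma is proved in Appendix B.1.

**Lemma A.1.** *If $2\le\ell\le d-2$, then $\int h_\ell\,p_j\,d\sigma=0$ for $j\le\ell$, and $\|r_\ell\|_\infty\le C/\sqrt D$.*

In particular,
$$|h_\ell(t)-t|\le\theta_\ell+\frac C{\sqrt D},\qquad |h_\ell(t)|\le|t|+\frac C{\sqrt D},\qquad \|h_\ell\|_{L^2(\sigma)}\le\frac C{\sqrt D}.\tag{A.2}$$
The law of the estimator is unchanged by invertible affine maps of the rows, so we take $\tau=0$ and $\Gamma=I$. We may assume that $n$ is large.

*Step 1: The pilot.* By Assumption 3.3 and Hölder's inequality, the coordinates of the rows have bounded fourth moments. Assumption 3.2 then gives
$$\mathbb E\big[\|\hat\tau\|+\|\hat\Gamma-I\|_F\big]\le CD/\sqrt n.$$
Given the data, Pinsker's inequality bounds the total variation distance between the simulated sample and $\Phi^{\otimes M}$ by $C\sqrt M(\|\hat\tau\|+\|\hat\Gamma-I\|_F)$. The simulated sample can thus be coupled to equal a sample from $\Phi^{\otimes M}$ that is independent of the data, except with probability $CDn^{-1/8}$. For the latter sample, $\|\tilde\tau\|+\|\tilde\Gamma-I\|_F\le n^{-1/4}$, except with probability $CD^2n^{-1/4}$.

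Both probabilities are $O(1/D)$, and the loss is bounded. These events therefore add $O(1/D)$ to the mean-squared error. It remains to bound the risk for a fixed pilot, under which each $z_i$ has mean $\nu$ and covariance $\Sigma$ with
$$\omega:=\|\nu\|+\|\Sigma-I\|_F\le Cn^{-1/4}.$$
Truncation can only reduce the error, so we ignore it.

*Step 2: Adjacent pairs.* Proportionality gives $\mathbb E\langle z_i,z_{i'}\rangle/D=\lambda_{i,i'}+O(\omega)$. Also, $\mathbb E\|z_i\|\|z_{i'}\|/D\le1+O(\omega)$. By (A.2),
$$|\mathbb EH_{i,i'}-\lambda_{i,i'}|\le\theta_\ell+C/\sqrt D.$$
There are at most $ns$ ordered adjacent pairs. Each term has a bounded second moment and is independent of all but boundedly many of the others. These pairs therefore contribute a bias of at most $s\theta_\ell+C/\sqrt D$, and a variance of $O(1/n)$.

*Step 3: Means of non-adjacent pairs.* Let $g_i$ be the density of $z_i$ relative to $\Phi$, and let $g$ be that of $\mathsf N(\nu,\Sigma)$. By Cauchy–Schwarz and (F4),
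$$\int g_i^2\,d\Phi\le B^{1/2}\Big(\int g^3\,d\Phi\Big)^{1/2}\le C.$$
Define
$$f_i(v)=\mathbb E_\Phi\big[g_i(z)\|z\|/\sqrt D\ \big|\ z/\|z\|=v\big].$$
Radius and direction are independent under $\Phi$, so the map $g_i\mapsto f_i$ is an $L^2$ contraction. Let $K$ be the integral operator with kernel $h_\ell$. For non-adjacent $i\ne i'$,
$$\mathbb EH_{i,i'}=\langle f_i,Kf_{i'}\rangle,\qquad \mathbb E[H_{i,i'}\mid z_i]=\frac{\|z_i\|}{\sqrt D}\,(Kf_{i'})\Big(\frac{z_i}{\|z_i\|}\Big).$$
We claim that
$$|\langle f_i,Kf_{i'}\rangle|\le\frac C{n\sqrt D},\qquad \|Kf_i\|_4^2\le\|Kf_i\|_2\,\|Kf_i\|_\infty\le\frac C{nD}.\tag{A.3}$$
For every $f$, we have $\|Kf\|_\infty\le\|h_\ell\|_{L^2(\sigma)}\|f\|_2$. If $\binom D\ell\ge n^2$, then Lemma A.1 and (F2) give
$$\|K\|_{\rm op}\le\frac{\|h_\ell\|_{L^2(\sigma)}}{\sqrt{N_\ell}}\le\frac C{n\sqrt D},$$
and (A.3) follows.

In the Gaussian case, $g_i=g$. Put $E=\Sigma-I$. By (F4),
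$$\|g\|_2^2=1+\|\nu\|^2+\nu^\top E\nu+\tfrac12\|E\|_F^2+O(\omega^4).$$
The projection of $g$ onto polynomials of degree at most two has squared norm $1+\|\nu\|^2+\frac12\|E+\nu\nu^\top\|_F^2$. So $g$ is within $C\omega^2\le C/\sqrt n$ of such a polynomial in $L^2$, and the same is true of $f_i$ on the sphere. As $K$ annihilates these polynomials, (A.3) holds again.

By (A.3), the non-adjacent pairs contribute a bias of at most $C/\sqrt D$.

*Step 4: Variance of non-adjacent pairs.* For such a pair, $\mathbb E\langle z_i,z_{i'}\rangle^2=\|\Sigma+\nu\nu^\top\|_F^2\le CD$. Hence (A.2) gives $\mathbb EH_{i,i'}^2\le C/D$. By Cauchy–Schwarz and (A.3),
$$\mathbb E\big[\mathbb E[H_{i,i'}\mid z_i]^2\big]\le C\|g_i\|_2\,\|Kf_{i'}\|_4^2\le\frac C{nD}.\tag{A.4}$$
Take two non-adjacent pairs. Call an index of the first and an index of the second *linked* if they are equal or adjacent.

- With no links, the two terms are independent.
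- With exactly one link, the two unlinked rows are independent of each other and of the linked rows. Integrating them out, (A.4) bounds the covariance by $C/(nD)$. There are $O(n^3)$ such cases.
- There are $O(n^2)$ cases with two or more links, and each covariance is at most $C/D$.

Dividing by $n^2$ gives a variance of $O(1/D)$. Combining the four steps completes the proof. ∎

### A.4. Proof of Theorem 4.1

We construct the directions $Y_i/\|Y_i\|$, and multiply them by independent radii distributed as $\|Z\|$, where $Z\sim\Phi$. This does not increase total variation distances. Two observations convert statements about directions into statements about rows.

First, suppose that two directions have joint density $L(\langle v,v'\rangle)$. Both rows then have law $\Phi$. By rotation invariance, their cross-covariance is
$$\Big(\chi\int tL\,d\sigma\Big)I_D,\qquad \chi=\frac{(\mathbb E\|Z\|)^2}D\in\Big[1-\frac1D,\,1\Big].\tag{A.5}$$

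Second, suppose that a direction has density $1+u$, with $\|u\|_\infty\to0$. By Bessel's inequality, the mean and covariance of the row satisfy $\|\tau\|+\|\Gamma-I\|_F\le C\|u\|_\infty$. By (F4) with $a=-3$, the row satisfies Assumption 3.3 for large $n$.

For functions $g$ on $\mathbb S^r$ and $g'$ on $\mathbb S^{r'}$, let $g\odot g'$ be the average of $g\otimes g'$ over all orderings of its arguments. This product is commutative and associative, and it is submultiplicative in $L^1$ and $L^2$. For densities, it describes pooling two independent samples and shuffling them.

Call a function *degenerate* if it integrates to zero in each argument. Let $\mathbf1$ be the uniform density on $\mathbb S$. A symmetric density $Q$ on $\mathbb S^m$ has a Hoeffding expansion
$$Q=\sum_{r=0}^mQ_r\odot\mathbf1^{\odot(m-r)}.$$
Here $Q_0=1$, and the other $Q_r$ are symmetric and degenerate, with $\|Q_r\|_2\le C_m\|Q\|_2$. If the marginals of $Q$ are $1+u$, then $Q_1=mu$. If $u=0$ and the pair marginals are $L$, then $Q_2=\binom m2(L-1)$.

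The next lemma shows that a positive semi-definite part of the pair marginals can be exchanged for a random perturbation of the marginals. It is proved in Appendix B.2.

**Lemma A.2 (Replacement).** *Fix $m\ge2$ and $\epsilon\in(0,1)$, and suppose that $2\le d\le n^{1/16}$. Set*
$$J=\lfloor(1-\epsilon)n/m\rfloor,\qquad b=n-Jm,\qquad \varrho=n^{-\epsilon/4}.$$
*Let $Q$ and $Q^*$ be symmetric densities on $\mathbb S^m$ with uniform marginals. Let $R(t)$ be a degenerate, positive semi-definite polynomial kernel of degree at most $2D$. Suppose that*
$$\|Q\|_2,\ \|Q^*\|_2,\ \|R\|_2\le n^{1/5},\qquad D\,R(1)\le n^{1-\epsilon},\qquad \|Q_2-Q_2^*-R/2\|_2\to0.$$
*For each $u$ in the range of $R$ with $\|u\|_\infty\le\varrho$, let $Q^u$ be a symmetric density, continuous in $u$, with marginals $1+u$, such that*
$$\|Q^u\|_2\le2n^{1/5},\qquad \|Q_2^u-Q_2^*\|_2\le C\varrho^2.$$
*Then there is a distribution on such $u$ for which*
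$$\Big\|Q^{\odot J}\odot\mathbf1^{\odot b}-\mathbb E\big[(Q^u)^{\odot J}\odot(1+u)^{\odot b}\big]\Big\|_1\to0.$$

We apply the lemma to pair densities of the form
$$L=\frac1{k-k_0+1}\Big(\sum_{j=k_0}^kp_j\Big)^2,\qquad 0\le k_0<k\le D.\tag{A.6}$$
The function $L$ is a density relative to $\sigma$. It is positive semi-definite by the Schur product theorem. By (F2), $L-1$ is degenerate and positive semi-definite. Facts (F1)–(F3) give
$$\|L\|_\infty=L(1)\le\binom{D+k}k,\qquad \|L\|_2\le(k+1)3^k,\qquad \int tL\,d\sigma=\frac2{k-k_0+1}\sum_{j=k_0+1}^ka_j.\tag{A.7}$$
Here $a_j$ is as in (F1), with $2w=D-3$. Thus $a_j^2\ge j/(6D)$ for $j\le D$, and $a_j^2=(1+o(1))j/D$ for $j=o(D)$.

To prove the theorem, take $k=\max\{1,\lfloor c_0\min(D,\kappa)\rfloor\}$ and $k_0=k-1$. We claim that $L(1)\le n^{1/3}$ if $c_0$ is a small constant. This is clear if $k=1$. Otherwise, put $y=e+d/\log n$, so that $D/\kappa\le2y^2$. The function $x\mapsto x\log(e+eD/x)$ is increasing, and so
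$$\log\binom{D+k}k\le k\log\Big(e+\frac{eD}k\Big)\le c_0\kappa\log\frac{7y^2}{c_0}\le c_0\Big(2+\log\frac7{c_0}\Big)\log n.$$
This proves the claim. It follows that $\|L\|_2^2\le L(1)\le n^{1/3}$.

Lemma A.2 now applies with
$$m=2,\quad \epsilon=\tfrac12,\quad Q=L,\quad Q^*=1,\quad R=2(L-1),\quad Q^u=(1+u)^{\otimes2}.$$
Its second distribution is a mixture of independent samples with density $1+u$, where $\|u\|_\infty\le n^{-1/8}$. By (A.5) and (A.7), the pairs in its first distribution have $\lambda=\chi a_k\ge c\min\{1,\sqrt{\kappa/d}\}$. ∎

### A.5. Proof of Theorem 4.2

*Upper bounds.* Part (iii) is Theorem 3.1 with $\ell=2$, and it is trivial if $d\le3$. The upper bound in Part (i) is trivial if $d\le C_0\log n$, for any fixed $C_0$.

Otherwise, take $\ell=\lceil2\kappa\rceil$. If $C_0$ is large, then $2\le\ell\le\frac12\log n\le d-2$, and
$$\binom D\ell\ge\Big(\frac D\ell\Big)^\ell\ge\Big(e+\frac d{\log n}\Big)^{2\kappa}=n^2.$$
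Theorem 3.1 bounds the risk by $C\sqrt{\kappa/d}$. In Part (ii) we have $\kappa\to\infty$, so the bound is $(2+o(1))s\sqrt{\kappa/d}$.

*Lower bound in Part (i).* Suppose that two mixtures of members of $\mathcal P_{n,d}$ have constant design effects $\beta_0$ and $\beta_1$, and are at total variation distance $o(1)$. Every real $x$ satisfies $(x-\beta_0)^2+(x-\beta_1)^2\ge(\beta_1-\beta_0)^2/2$. Integrating against the minimum of the two mixture densities gives
$$\mathfrak R(\mathcal P_{n,d})\ge(1-o(1))\,|\beta_1-\beta_0|/2.\tag{A.8}$$
The class is closed under reordering of the units. Theorem 4.1 thus supplies two such mixtures, with $\beta_0=1$ and $\beta_1=1+2\lfloor n/4\rfloor\lambda/n$.

*Lower bound in Part (ii).* We compare clusters of $m=s+1$ positively correlated units with clusters of negatively correlated units.

*Step 1: The pair density.* Fix $\epsilon\in(0,1/2)$. In (A.6), take $k=\lfloor(1-2\epsilon)\kappa\rfloor$ and $k_0=k-\lceil\sqrt k\rceil$. In this regime, $k\to\infty$, $k=o(\log n)$, and $\log(e+eD/k)=(1+o(1))\log(d/\log n)$. By (A.7),
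$$L(1)\le n^{1-2\epsilon+o(1)},\qquad \|L\|_2=n^{o(1)},\qquad \int tL\,d\sigma=(2+o(1))\sqrt{k/D}.$$
Let $t_0=\sqrt{6\log(n)/D}$, which tends to zero. Let $L^\circ$ be the density proportional to $L\,\mathbb I\{|t|\le t_0\}$. By (F3), $\sigma\{|t|>t_0\}\le2n^{-3}$. Since $\|L\|_\infty\le n$, we obtain $\|L-L^\circ\|_2=O(n^{-1/2})$.

*Step 2: The clusters.* For either choice of sign, draw $t_{i,i'}$ independently from $L^\circ(\pm t)\,\sigma(dt)$, for $1\le i<i'\le m$. The symmetric matrix $G$ with these entries and unit diagonal is positive definite for large $n$. Take $m$ unit vectors with Gram matrix $G$, and apply a uniformly random orthogonal transformation. Let $\tilde Q_\pm$ be their density. It is symmetric, with uniform marginals and pair marginals $L^\circ(\pm t)$.

The Gram matrix of $m$ independent uniform vectors has density $c_{D,m}(\det G)^{(D-m-1)/2}$ (Muirhead, 1982, Section 5.1). Since $\det G\le1$, we have $c_{D,m}\ge2^{-\binom m2}$. The normalizing constant of $\sigma$ is at most $\sqrt D=n^{o(1)}$. When all $|t_{i,i'}|\le t_0$, both $\log\det G$ and $\sum_{i<i'}\log(1-t_{i,i'}^2)$ equal $-\sum_{i<i'}t_{i,i'}^2+O(t_0^3)$. As $Dt_0^3=o(\log n)$, the ratio of the two Gram densities satisfies
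$$\tilde Q_\pm\le n^{o(1)}\prod_{i<i'}L^\circ(\pm t_{i,i'}).$$
Integrating this inequality against $\tilde Q_\pm$ gives
$$\|\tilde Q_\pm\|_2^2\le n^{o(1)}\|L^\circ\|_2^{m(m-1)}=n^{o(1)}.$$

Set $Q=\epsilon+(1-\epsilon)\tilde Q_+$ and $Q^*=\epsilon+(1-\epsilon)\tilde Q_-$. By (A.5), their within-cluster cross-covariances are $\lambda I$ and $-\lambda I$, where
$$\lambda=(1-\epsilon)(2+o(1))\sqrt{k/D}.$$
Define
$$R(t)=(1-\epsilon)\,m(m-1)\,\big(L(t)-L(-t)\big).$$
This kernel retains the odd coefficients of $L$. It is therefore degenerate and positive semi-definite, and its range consists of odd functions. Also, $\|Q_2-Q_2^*-R/2\|_2=O(n^{-1/2})$. So $Q$, $Q^*$, and $R$ satisfy the conditions of Lemma A.2 for large $n$.

*Step 3: Preserving proportionality.* Let $u$ be odd, with $\|u\|_\infty\le\varrho$, and let $u_1$ be its harmonic component of degree one. Define
$$Q^u=Q^*+\Big(\prod_{i=1}^m(1+u(v_i))-1\Big)+\lambda\sum_{i<i'}u_1(v_i)u_1(v_{i'}).$$
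We have $Q^*\ge\epsilon$ and $\|u_1\|_\infty\le\sqrt D\varrho\to0$. Hence $Q^u$ is a density for large $n$. Its marginals are $1+u$, its $L^2$ norm is $n^{o(1)}$, and $\|Q_2^u-Q_2^*\|_2\le C\varrho^2$.

Consider a row whose direction has density $1+u$, and let $\tau$ be its mean. Since $u$ is odd, its second moment matrix is $I$. Its covariance is therefore $\Gamma=I-\tau\tau^\top$. Only $u_1$ contributes to $\tau$, so two rows in a cluster drawn from $Q^u$ satisfy
$$\mathbb E[Y_iY_{i'}^\top]=-\lambda I+(1+\lambda)\tau\tau^\top.$$
Their cross-covariance is exactly $-\lambda\Gamma$, as Assumption 3.1 requires.

*Step 4: Conclusion.* Both distributions in Lemma A.2 are now mixtures of members of $\mathcal P_{n,d}$. Their design effects are $1\pm(Jm/n)s\lambda$. By (A.8),
$$\mathfrak R(\mathcal P_{n,d})\ge(2-o(1))(1-\epsilon)^2\sqrt{1-2\epsilon}\;s\sqrt{\kappa/d}.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

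### A.6. Proof of Corollary 4.1

The rows in Theorem 4.1 have densities $1+o(1)$ relative to $\Phi$, with $\|\tau\|+\|\Gamma-I\|_F=o(1)$. They satisfy the tail condition with $A=3$ for large $n$. The lower bound then follows as in (A.8).

The upper bound is trivial if $d<\log n$. Otherwise, use Algorithm 1 with
$$H_{i,i'}=S_\theta(\langle z_i,z_{i'}\rangle/D),\qquad \theta=C_1\sqrt{\log(n)/D}.$$
Steps 1 and 2 of Appendix A.3 use Assumption 3.3 only to bound fourth moments, so they still apply, with $\theta$ in place of $\theta_\ell$.

A union bound over a $1/2$-net of the sphere gives $\|z_i\|\le C\sqrt D$, except with probability $e^{-4D}\le n^{-4}$. Condition on such a $z_i$, and let $i'$ be non-adjacent to $i$. If $C_1$ is large, the tail condition gives $|\langle z_i,z_{i'}\rangle|\le D\theta$, except with probability $n^{-4}$. All non-adjacent terms therefore vanish outside an event of probability $2n^{-2}$. The risk is at most $s\theta+C/\sqrt d$. ∎

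## Appendix B. Proofs of the Supporting Lemmas

### B.1. Proof of Lemma A.1

Put $\mu=d-2=D-3$ and $\theta=\theta_\ell$. The density of $\sigma$ is proportional to $(1-t^2)^{\mu/2}$, so the orthogonality follows from the definition of $r_\ell$.

Let $P_j$ be orthonormal for the weight $(1-t^2)^\mu$, and set $\varphi_j=P_j\,(1-t^2)^{\mu/2}$. Norms and inner products in this proof refer to Lebesgue measure on $[-1,1]$. Then
$$r_\ell=\sum_{j\le\ell}\langle S_\theta,\varphi_j\rangle\,\varphi_j.$$

*The coefficients.* By (F1) with $w=\mu$, we have $a_j^2\le j/(2\mu)$. Applying the recurrence $q$ times gives $\|t^q\varphi_j\|_2\le(2(\ell+q)/\mu)^{q/2}$ for $j\le\ell$. By Cauchy–Schwarz,
$$|\langle S_\theta,\varphi_j\rangle|\le\|t^q\varphi_j\|_2\Big(\int_{|t|>\theta}|t|^{2-2q}dt\Big)^{1/2}\le\theta^{3/2}\Big(\frac{\ell+q}{\ell+2q}\Big)^{q/2}\le\theta^{3/2}e^{-c\ell^{1/3}}.$$

*The basis functions.* The function $\varphi=\varphi_j$ is an associated Legendre function of order $\mu$ and degree $\mu+j$. It solves
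$$\big((1-t^2)\varphi'\big)'+\Big((\mu+j)(\mu+j+1)-\frac{\mu^2}{1-t^2}\Big)\varphi=0.$$
Multiplying by $\varphi$ and integrating by parts gives
$$\int(1-t^2)\varphi'^2+\mu^2\int\frac{\varphi^2}{1-t^2}=(\mu+j)(\mu+j+1).$$
The second integral is at least one, and $j\le\mu$. So the first integral is at most $3(j+1)\mu$, and the second is at most $6$. As $\varphi(\pm1)=0$, Cauchy–Schwarz gives
$$\|\varphi\|_\infty^2\le\int|\varphi\varphi'|\le\sqrt{18(j+1)\mu}.$$

Finally, $\theta\le C\sqrt{\ell/\mu}$. Summing over $j\le\ell$,
$$\|r_\ell\|_\infty\le C\ell\,(\ell\mu)^{1/4}(\ell/\mu)^{3/4}e^{-c\ell^{1/3}}\le C/\sqrt\mu,$$
as required. ∎

### B.2. Proof of Lemma A.2

We replace the clusters one at a time, using the $b\asymp n$ unclustered units to absorb each change. Constants may depend on $m$ and $\epsilon$. In this proof, juxtaposition and powers of functions denote the product $\odot$, and remainders are measured in $L^1$.

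*Step 1: Dilution.* Let $f\ge1/2$ be a density on $\mathbb S$, and let $g$ be symmetric and degenerate in $r\ge1$ arguments. For $N\ge r$,
$$\|g\,f^{N-r}\|_1\le2^{r/2}\binom Nr^{-1/2}\|g\|_2\le\Big(\frac{2r}N\Big)^{r/2}\|g\|_2.\tag{B.1}$$
Indeed, the pointwise ratio of $gf^{N-r}$ to $f^{\otimes N}$ is the U-statistic with kernel $g/f^{\otimes r}$. This kernel is degenerate under $f$. The second moment of the U-statistic is therefore $\binom Nr^{-1}\int|g|^2/f^{\otimes r}$, and (B.1) follows from Cauchy–Schwarz.

Write $f=\mathbf1+w$, with $\|w\|_\infty\le\varrho$. Substituting $\mathbf1=f-w$ into the Hoeffding expansion of a symmetric density $Q$ gives $Q=\sum_r\bar Q_rf^{m-r}$. Here $\bar Q_0=1$, the other $\bar Q_r$ are degenerate with $\|\bar Q_r\|_2\le C\|Q\|_2$, and
$$\bar Q_1=Q_1-mw,\qquad \bar Q_2=Q_2-(m-1)Q_1w+\binom m2w^2.\tag{B.2}$$
Set $N=b+m$. By (B.1), a degenerate term in a bounded number $r\ge3$ of arguments, with $L^2$ norm $O(n^{2/5})$, contributes $O(n^{-11/10})=o(1/n)$. A degenerate term in two arguments contributes $o(1/n)$ if its $L^2$ norm is $o(1)$. All remainders below are uniform in $f$ and $u$.

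*Step 2: Exchanging dependence for a Gaussian perturbation.* Let $\zeta$ be the centered Gaussian process on $\mathbb S$ with covariance $R$. It is a random polynomial in the range of $R$, and so it integrates to zero. By Wick's formula,
$$\mathbb E(f+\zeta/b)^b=\sum_{j\le b/2}c_jR^jf^{b-2j},\qquad c_j=\binom b{2j}\frac{(2j-1)!!}{b^{2j}}\le\frac1{2^jj!}.$$
By (B.1), the $j$th term has norm at most $(2e\|R\|_2/b)^j$. The terms with $j\ge2$ thus sum to $o(1/n)$. Also, $c_1=1/2-1/(2b)$. Multiplying by $Q^*$, and expanding $Q^*$ around $f$ in the term with $j=1$, we get
$$\mathbb E\big[Q^*(f+\zeta/b)^b\big]=Q^*f^b+\tfrac12Rf^{N-2}+o(1/n).$$
Since $Q_1=Q_1^*=0$, (B.2) gives
$$(Q-Q^*)f^b=(Q_2-Q_2^*)f^{N-2}+o(1/n).$$
As $\|Q_2-Q_2^*-R/2\|_2\to0$, we conclude that
$$\big\|Qf^b-\mathbb E[Q^*(f+\zeta/b)^b]\big\|_1=o(1/n).\tag{B.3}$$

*Step 3: Iteration.* Let $\xi_j$ be the partial sums of independent copies of $\zeta$. Each is a polynomial of degree at most $2D$. By Bernstein's inequality on great circles, its supremum norm is at most twice its maximum absolute value on a net of geodesic mesh $1/(4D)$. There is such a net with at most $(17D)^D$ points. Hence
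$$P\{\|\xi_j\|_\infty>y\}\le2(17D)^D\exp\Big(-\frac{y^2}{8jR(1)}\Big).\tag{B.4}$$
Let $\mathcal E_j$ be the event that $\|\xi_i\|_\infty\le\varrho b$ for all $i\le j$. At $y=\varrho b$ and $j\le J$, the exponent in (B.4) is at most $-cDn^{\epsilon/2}$. Thus $P(\mathcal E_J)\to1$. Define
$$F_j=\mathbb E\big[\mathbb I\{\mathcal E_j\}\,Q^{J-j}(Q^*)^j(\mathbf1+\xi_j/b)^b\big].$$

Conditional on the first $j$ increments, (B.3) converts $F_j$ into the expression for $F_{j+1}$, with $\mathcal E_j$ in place of $\mathcal E_{j+1}$, at a cost of $o(1/n)$. To change the event, note that $\|(f+\zeta/b)^b\|_1$ equals one if $\|\zeta\|_\infty\le b/2$, and is always at most $e^{\|\zeta\|_\infty}$. For large $n$, (B.4) gives $P\{\|\zeta\|_\infty>y\}\le e^{-2y}$ for all $y\ge b/2$. Therefore
$$\|F_{j+1}-F_j\|_1\le o(1/n)+P(\mathcal E_j\setminus\mathcal E_{j+1})+Ce^{-b/2}.$$
Summing over $j<J$ gives $\|Q^J\mathbf1^b-F_J\|_1\to0$.

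*Step 4: Spreading the perturbation over all units.* Fix a realization in $\mathcal E_J$, and put $u=\xi_J/n$, so that $\|u\|_\infty\le\varrho$. For any $f$ as in Step 1,
$$(f+mu/b)^b=\sum_j\binom bj\Big(\frac mb\Big)^ju^jf^{b-j}.$$
By (B.1), the $j$th term has norm at most $(em\varrho\sqrt{2/b})^j$. The terms with $j\ge2$ thus sum to $O(\varrho^2/n)$. Since $\|\bar Q_1^*\|_2\le m\varrho$,
$$Q^*(f+mu/b)^b=Q^*f^b+mu\,f^{N-1}+o(1/n).$$
On the other hand, $Q_1^u=mu$ and $\|Q_2^u-Q_2^*\|_2\le C\varrho^2$. So (B.2) gives
$$(Q^u-Q^*)f^b=mu\,f^{N-1}+o(1/n).$$
It follows that
$$\|Q^*(f+mu/b)^b-Q^uf^b\|_1=o(1/n).\tag{B.5}$$

Apply (B.5) successively with $f=\mathbf1+(n-jm)u/b$, for $j=1,\dots,J$. Each of these densities is uniformly within $\varrho$ of $\mathbf1$. This converts $(Q^*)^J(\mathbf1+\xi_J/b)^b$ into $(Q^u)^J(\mathbf1+u)^b$ at a total cost of $o(1)$, uniformly on $\mathcal E_J$. Since $P(\mathcal E_J)\to1$, the conditional distribution of $u$ given $\mathcal E_J$ has the required property. ∎
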